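# SpectralLadder: The Optimal Memory–Regret Trade-off for Online Learning of Single Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory is needed to learn a single topic model online. Documents of $L$ words over a vocabulary of size $d$ arrive one at a time, each drawn from one of $K$ unknown topics selected by an adversary. The log loss of the learner on $n$ documents is compared with that of the global maximum likelihood model. We give a spectral algorithm, SpectralLadder, whose regret is $\sqrt n\cdot\mathrm{poly}(K,d,L,\log n)$ and whose memory and amortized time per document are $\mathrm{poly}(K,d,L,\log n)$. It needs no assumption on the rank, separation or frequency of the topics. We also prove an unconditional lower bound, which holds for two topics and polylogarithmic $d$ and $L$. Together, our results show that for models of size $n^{o(1)}$ the optimal regret with $S=n^{\alpha}$ bits, $0<\alpha\le1$, is $\min\{\sqrt n,\,n/S\}$ up to a factor $n^{o(1)}$. Thus $\sqrt n$ is the optimal streaming rate, and logarithmic regret requires memory almost linear in the length of the stream.

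## 1 Introduction

Latent variable models are often trained on streams that are too long to store. The usual tool is online EM [Cappé and Moulines, 2009], which keeps a small state but may settle at a local optimum. Spectral methods [Anandkumar *et al.*, 2014] avoid local optima, but they were designed for a fixed dataset and a well-conditioned model.

Yu *et al.* [2017] asked for the advantages of both. They cast online learning of a single topic model as regret minimization, with an arbitrary sequence of topics and random words. For their algorithm, SpectralLeader, they state an $O(\sqrt n)$ regret bound in a tensor loss, assuming that the whitened data are bounded and stable. The analyzed algorithm revisits every past document. Its streaming variant keeps a reservoir sample and has no regret bound. Predictive log-likelihood, which is the objective of EM, appears only in their experiments. This leaves the main question open: can a learner with a small state compete with the globally optimal likelihood, and what does the small state cost?

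We answer this question with three contributions. First, we give a one-pass algorithm with $\sqrt n$ regret in log loss, up to a factor polynomial in $K,d,L,\log n$, for every single topic model and every adaptive sequence of topics (Theorem 1). Its memory and amortized time are polynomial in the same quantities. Second, we note that restarting a Bayes mixture gives regret about $n/S$ with $S$ bits (Theorem 2). Third, we prove that the better of these two guarantees is essentially the best possible (Theorem 3). Additional memory therefore does not improve the exponent of the regret until it reaches $\sqrt n$.

## 2 Related Work

We discuss (i) spectral learning of mixtures and (ii) learning with bounded memory.

Tensor methods recover linearly independent topics at a cost that depends on their conditioning [Anandkumar *et al.*, 2014]. Online implementations include [Huang *et al.*, 2015] and [Yu *et al.*, 2017]. Arbitrary topics can be recovered from documents of $2K-1$ words, but this needs a number of samples exponential in $K$ [Rabani *et al.*, 2014]. Li and Liu [2022] and Diakonikolas and Kane [2024] handle high-order moments by raising the order one step at a time and projecting onto $K$ dimensions after each step. Tuan and Hiep [2026] use low-rank moment estimates to learn arbitrary Gaussian location mixtures in polynomial time. These last three works treat batch i.i.d. data. We borrow their idea of repeated projection. We add an error correction between the steps, and a way to run all steps at once on an adversarially ordered stream.

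Memory–regret trade-offs are known for prediction with expert advice [Srinivas *et al.*, 2022; Peng and Rubinstein, 2023]. Our lower bound hides a topic of small weight $w$, and so it is closer to the needle problem [Lovett and Zhang, 2023; Braverman *et al.*, 2024] and to the detection of planted structures [Garg *et al.*, 2026]. Up to factors depending on the dimension, the bounds there have the form $S\gtrsim 1/(w^2n)$. Such a bound would give only $\sqrt{n/S}$ regret. We need $S\gtrsim1/w$ for all $w\ll n^{-1/2}$. The closest precedent is the work of Garg *et al.* [2021], following Raz [2016], which shows that the memory needed to learn noisy parities grows inversely with the bias. In that problem the likelihood ratio of a sample is close to one. In ours a single rare document is very informative.

To our knowledge, neither side of our trade-off was known.

## 3 Spectral Method for Topic Models

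A topic is a distribution $u_i$ on $[d]$, where $i\in[K]$. For a string $x$ of any length, let $u_i(x)=\prod_k u_i(x_k)$. The restriction of this function to $[d]^l$ is denoted by $u_i^l$. The class of single topic models is
$$\mathcal M=\Big\{\sum_{i=1}^K w_iu_i^L\Big\},$$
where the weights and topics range over all probability vectors. We assume $d,L\ge2$.

Throughout, "poly" is a universal polynomial in $K,d,L,\log n$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a scalar or vector function $F$ on strings, $\|F\|_1=\sum_x\|F(x)\|$.

We use one spectral fact. Let $\phi:[d]^l\to\mathbb R^m$ and $\mu_i=\sum_xu_i^l(x)\phi(x)$. If $x'$ and $x''$ are disjoint blocks of $l$ words from a document of topic $i$, then $\mathbb E[\phi(x')\phi(x'')^\top]=\mu_i\mu_i^\top$. A sum of such products is close to a positive semidefinite matrix of rank at most $K$, whatever the order of the topics.

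We do not try to recover the topics. We learn a small space of functions that nearly contains each $u_i^l$. A *frame* is a function $F:[d]^l\to\mathbb R^p$, and its error on topic $i$ is
$$\mathrm{err}_i(F)=\min_{\|\theta\|\le1}\|u_i^l-\langle\theta,F\rangle\|_1\le1 .$$

Reducing the dimension of a frame multiplies its error by a polynomial, which we cannot afford $L$ times. The remedy is the following identity. If $f_k=u^k+\xi_k$ and $\xi_0=0$, then
$$\sum_{k=1}^{l}f_{k-1}\otimes u\otimes f_{l-k}-\sum_{k=1}^{l-1}f_k\otimes f_{l-k}
=u^l+\sum_{k=1}^{l}\xi_{k-1}\otimes u\otimes \xi_{l-k}-\sum_{k=1}^{l-1}\xi_k\otimes \xi_{l-k}.\tag{1}$$
Indeed, each first-order term $\xi_k\otimes u^{l-k}$ or $u^k\otimes\xi_{l-k}$ occurs once with each sign. So frames of error $\eta$ at all shorter lengths give a frame of error $O(L\eta^2)$ at length $l$. The left side has the form of the tangent-space projector for tensor trains [Lubich *et al.*, 2015].

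## 4 Online Learning with Bounded Memory

The topics are fixed and unknown, and $K,d,L,n$ are known. At time $t$, the learner chooses a distribution $p_t$ on $[d]^L$. An adversary, who sees the entire past and the state of the learner, then chooses $Y_t\in[K]$. The learner observes $X_t\sim u_{Y_t}^L$ but not $Y_t$. The regret is
$$R(n)=\sum_{t=1}^n\ln\frac1{p_t(X_t)}-\min_{P\in\mathcal M}\sum_{t=1}^n\ln\frac1{P(X_t)} .$$
The prediction $p_t$ need not belong to $\mathcal M$.

A learner has *$S$ bits of memory* if it keeps a state $\sigma_t\in\{0,1\}^S$, computes $\sigma_t$ from $(t,\sigma_{t-1},X_t)$, and computes $p_t$ from $(t,\sigma_{t-1})$. In the lower bound these maps are arbitrary, and they may share an unlimited random string. For SpectralLadder we also count the work space, and we use only fresh random bits.

## 5 Algorithm SpectralLadder

The parameters are
$$h=\lfloor L/2\rfloor,\quad E=KL\lceil\log_2n\rceil,\quad m=(2LdK^2E^2)^2,\quad Z=(8Lm)^4d^2,$$
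$$\Psi_0=Z+1+m\ln(m\sqrt n),\quad c=600m^2(L^4+\Psi_0),$$
$$\Delta=2m\sqrt{n\ln n},\quad \tau=2\cdot10^8Kc^{12}\Delta .$$
The first six are at most poly. The last two are at most $\sqrt n\cdot\mathrm{poly}$. The algorithm has levels $1,\dots,h$, where level $l$ handles strings of length $l$. Above them is a top level $*$, which handles whole documents. It uses three subroutines.

**Lifting.** Let $F_0=1$, and let $F_1,\dots,F_{l-1}$ be frames of the corresponding lengths. For $x\in[d]^l$, define $W_l(x)$ as $2L$ times the concatenation of
$$F_{k-1}(x_{<k})\otimes e_{x_k}\otimes F_{l-k}(x_{>k})\quad(1\le k\le l),\qquad F_k(x_{\le k})\otimes F_{l-k}(x_{>k})\quad(1\le k<l),$$
where $e_a$ is a coordinate vector. Let $G(\emptyset)=1$, let $G(x)=0$ for $|x|\ge l$, and otherwise let
$$G(x)=\min\Big\{1,\ 2\|F_{|x|}(x)\|,\ \min_{x=yz,\ y,z\ne\emptyset}G(y)G(z)\Big\}.$$
Let $H_l(x)$ be the maximum of $G(y_1)G(y_2)G(y_3)G(y_4)$ over all decompositions $x=y_1ay_2y_3by_4$ with $|a|,|b|\le1$. Empty pieces are allowed. At the top level,
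$$W_*(x)=W_h(x_{\le h})\otimes W_{L-h}(x_{>h}),\qquad H_*=H_{h+1}.$$
A lift is padded with zeros to dimension $m$ before it is whitened.

**Summing over strings.** An *envelope* is a function $H$ from strings of length at most $L$ to $[0,1]$ such that
$$H(\emptyset)=1,\qquad H(yz)\le H(y)H(z),\qquad \textstyle\sum_xH(x)\le Z .$$
It defines a random tree $\mathcal T$. The empty string is in $\mathcal T$, and each child $ya$ of a node $y\in\mathcal T$ is included independently with probability $H(ya)/H(y)$. Hence $\Pr(x\in\mathcal T)=H(x)$. To *estimate* $\sum_{x\in[d]^l}f(x)$, we average $\sum_{x\in\mathcal T,|x|=l}f(x)/H(x)$ over $\lceil2(L+1)Zn\ln n\rceil$ fresh trees. For matrix-valued $f$, all entries use the same trees. This is a branching version of the estimator of Knuth [1975].

**Whitening.** Algorithm 1 turns a frame into an encoder $\phi$ and a decoder $U$. It computes an approximate $\ell_1$ Lewis basis [Lewis, 1978; Cohen and Peng, 2015]. The function $V$ is never tabulated. It is represented by the list of steps applied to it.

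> **Algorithm 1:** Whiten$(W,H)$.
>
> 1. Set $V=W$. Add dummy strings $\star_1,\dots,\star_m$ with $V(\star_j)=e_j/(m\sqrt n)$.
> 2. Delete each real string with $\|V(x)\|>\sqrt n\,H(x)$, by setting $V(x)=0$.
> 3. Let $\phi=V/\|V\|$, with $0/0=0$. Compute an estimate $\hat\Sigma$ of $\Sigma=\sum_xV(x)\phi(x)^\top$, adding the dummy terms exactly.
> 4. If $\hat\Sigma$ has a unit eigenvector $v$ with eigenvalue outside $[0.6,1.9]$, replace $V$ by $(I+svv^\top)^{1/2}V$ and go to line 2. Here $s=\frac12$ if the eigenvalue is too small and $s=-\frac12$ if it is too large.
> 5. Return $\phi$ and $U=\hat\Sigma^{-1}V$, restricted to real strings.

Algorithm 2 runs in epochs. Level $l$ keeps an *archive* $A_l$, a frame to which coordinates are only ever added. An epoch ends when some level has seen much second-moment mass that its archive does not explain.

> **Algorithm 2:** SpectralLadder. All archives start empty. Each epoch runs as follows.
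>
> 1. For $l=1,\dots,h$ in order:
>    - form $W_l,H_l$ from $F_0,\dots,F_{l-1}$, and set $(\phi_l,U_l)=\text{Whiten}(W_l,H_l)$;
>    - compute an estimate $\hat Q_l$ of $Q_l=\sum_x\phi_l(x)A_l(x)^\top$, using for each block of $A_l$ the envelope of the epoch that created it;
>    - let $B_l$ be an orthonormal basis of the column space of $\hat Q_l$, and set $F_l=B_l^\top U_l$ and $\Pi_l=I-B_lB_l^\top$.
> 2. Set $(\phi_*,U_*)=\text{Whiten}(W_*,H_*)$, $z=0$ and $C_1=\dots=C_h=0$.
> 3. Repeat until $\|\Pi_lC_l\Pi_l\|_F>\tau$ for some $l$:
>    - let $\hat M_{t-1}(x)$ be the sum of $\langle z,U_*(x)\rangle$ over all epochs, including the current one;
>    - predict $p_t\propto q_t$, where $q_t=\min\{\max\{\hat M_{t-1},0\},n\}+d^{-L}$;
>    - observe $X_t$ and add $\phi_*(X_t)$ to $z$;
>    - for each $l$, add the symmetric part of $\phi_l(x')\phi_l(x'')^\top$ to $C_l$, where $x',x''$ are the first two blocks of $l$ words of $X_t$.
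> 4. For each $l$, append $O_l^\top U_l$ to $A_l$, where $O_l$ holds the top $K$ eigenvectors of $C_l$.

If $n<c^4$, the algorithm always predicts the uniform distribution. It also switches to this prediction if it would exceed $E$ epochs, $c$ iterations in a call to Algorithm 1, or the resource bounds of Lemma 6.

## 6 Analysis

We treat small memory, large memory and the lower bound in turn. The lemmas are proved in Section 6.4.

Let $M_t=\sum_{s\le t}u_{Y_s}^L$. Within an epoch, let $N_i$ be the number of documents of topic $i$ seen so far in that epoch, and define
$$\mu_{i,l}=\sum_xu_i(x)\phi_l(x),\quad b_{i,l}=\|u_i-\langle\mu_{i,l},U_l\rangle\|_1,\quad\delta_{i,l}=\|\Pi_l\mu_{i,l}\| .$$
The sums and norms range over strings of the length handled by level $l$. The maximal Azuma–Hoeffding inequality, applied to each entry with failure probability $2n^{-2}$, gives
$$\Big\|C_l-\sum_iN_i\mu_{i,l}\mu_{i,l}^\top\Big\|_F\le\Delta,\qquad\Big\|z-\sum_iN_i\mu_{i,*}\Big\|\le\Delta\tag{2}$$
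throughout the epoch.

Let $\mathcal E$ be the event that (2), and every application of Lemma 2 made below, succeeds in the first $E$ epochs. Each of these scalar bounds concerns functions that are fixed before its randomness is drawn. Its hypotheses hold as long as no earlier bound has failed. There are at most $c^3$ of them, so $\Pr(\mathcal E)\ge1-1/n$ when $n\ge c^4$.

We also need a finite net $\mathcal N\subset\mathcal M$. Let $N_0=n(K+Ld)$. Round the weight vector and each topic by $v\mapsto v'$, where $v'_a\propto\lfloor N_0v_a\rfloor+1$. In dimension $p$ we have $v_a'\ge\max\{N_0v_a,1\}/(N_0+p)$. Hence every $P\in\mathcal M$ has a $P'\in\mathcal N$ with
$$P'\ge e^{-1/n}P,\qquad P'\ge(N_0+d)^{-L},\qquad\text{and}\qquad\ln|\mathcal N|\le K(d+1)\ln(N_0+1).\tag{3}$$

### 6.1 Small-Memory Case

**Theorem 1.** *For all topics $u_1,\dots,u_K$ and every adaptive adversary, SpectralLadder satisfies*
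$$\mathbb E[R(n)]\le\sqrt n\cdot\mathrm{poly}(K,d,L,\log n).$$
*It uses* poly *bits of memory and $n\cdot$*poly *time in total. Any value $q_t(x)$ can be computed in* poly *time.*

*Proof.* The resource bounds are Lemma 6. If $n<c^4$, the regret is at most $nL\ln d\le c^2\sqrt n\,L\ln d$. So let $n\ge c^4$.

Define $\ell_t(P)=\sum_xu_{Y_t}^L(x)\ln(1/P(x))$, so that $\mathbb E[\ln(1/p_t(X_t))]=\mathbb E[\ell_t(p_t)]$. The distribution $M_t/t$ minimizes $\sum_{s\le t}\ell_s$ over all distributions. The be-the-leader induction [Kalai and Vempala, 2005] therefore gives
$$\sum_t\ell_t(M_t/t)\le\min_{P\in\mathcal N}\sum_t\ell_t(P).$$
For each $P\in\mathcal N$, the terms $\ell_t(P)-\ln(1/P(X_t))$ are martingale differences bounded by $L\ln(N_0+d)$. By (3), the Azuma–Hoeffding inequality and a union bound over $\mathcal N$,
$$\mathbb E\sum_t\ell_t(M_t/t)\le\mathbb E\min_{P\in\mathcal M}\sum_t\ln\frac1{P(X_t)}+\sqrt n\cdot\mathrm{poly}.\tag{4}$$

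It remains to compare $p_t$ with $M_t/t$. Let $\Lambda=\ln((nd^L+1)d^L)$. We always have $p_t\ge e^{-\Lambda}$, so the complement of $\mathcal E$ contributes at most $\Lambda$ in expectation.

On $\mathcal E$, Lemma 5 gives $\|\hat M_{t-1}-M_{t-1}\|_1\le\Xi$ with $\Xi\le\sqrt n\cdot\mathrm{poly}$. Clipping to $[0,n]$ does not increase this error, so $\|q_t-M_t\|_1\le\Xi+2$. Wherever $M_t>0$,
$$\ln(M_t/q_t)\le2\Lambda\,|M_t-q_t|/M_t .$$
For $q_t\ge M_t/2$ this follows from $\ln y\le y-1$, and otherwise it follows from $M_t/q_t\le nd^L$. Let $n_t$ be the number of times $s\le t$ with $Y_s=Y_t$. Then $M_t\ge n_tu^L_{Y_t}$ and $n_t\le t$, so
$$\ell_t(p_t)-\ell_t(M_t/t)=\ln\frac{\|q_t\|_1}{t}+\sum_xu^L_{Y_t}(x)\ln\frac{M_t(x)}{q_t(x)}\le\frac{3\Lambda(\Xi+2)}{n_t}.$$
Finally, $\sum_t1/n_t\le K(1+\ln n)$. Adding (4) proves the claim. ■

### 6.2 Large-Memory Case

The second upper bound is standard. It makes no claim about running time.

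**Theorem 2.** *For $L\lceil\log_2d\rceil\le S\le n$, some learner with $S$ bits of memory has $R(n)\le(n/S)\cdot\mathrm{poly}$ on every sequence.*

*Proof.* Cut the stream into blocks of $b=\lfloor S/(L\lceil\log_2d\rceil)\rfloor$ documents. Store the current block, and predict by the Bayes mixture over $\mathcal N$, restarted from the uniform prior in each block. In each block, the loss exceeds that of any $P\in\mathcal N$ by at most $\ln|\mathcal N|$. By (3), $R(n)\le1+\lceil n/b\rceil\ln|\mathcal N|$. ■

With unbounded memory, a single block gives regret $O(Kd\log(nKdL))$.

### 6.3 Lower Bound

**Theorem 3.** *Let $n$ be sufficiently large. Let $K=2$, $L=\lceil4\log_2n\rceil$ and $d=2D$, where $L^8\le D\le n$. Put*
$$k_0=\lceil40\ln n/\ln D\rceil,\qquad\beta=\sum_{j\le k_0}\binom Lj .$$
*For every learner with $1\le S\le n$ bits of memory, there is a model with i.i.d. topics $Y_t$ on which*
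$$\mathbb E[R(n)]\ge\frac1{300}\min\Big\{\sqrt{\frac n\beta},\ \frac n{\beta(S+\ln n)}\Big\}.$$

For all admissible $D$ we have $k_0=O(\log n/\log\log n)$, and so $\beta\le(eL/k_0)^{k_0}=n^{o(1)}$. If $D\ge n^\gamma$ for a fixed $\gamma>0$, then $\beta$ is polylogarithmic in $n$.

*Proof.* Let $w$ be the claimed bound divided by $n$. For large $n$ we have $w\ge n^{-2}$.

Words are pairs $(j,b)\in[D]\times\{\pm1\}$. The first topic is uniform, and its document distribution is $P_0$. The second topic is $u_s(j,b)=(1+bs_j)/d$, where the secret $s\in\{\pm1\}^D$ is drawn uniformly. Given $s$, the documents are i.i.d. from
$$P_s=(1-w)P_0+wu_s^L\in\mathcal M .$$
It suffices to bound the regret averaged over $s$. We may therefore fix the random string of the learner. We have
$$\mathbb E[R(n)]\ge\sum_t\mathbb E\ln\frac{P_s(X_t)}{P_0(X_t)}-\sum_t\mathbb E\ln\frac{p_t(X_t)}{P_0(X_t)}.\tag{5}$$

The ratio $P_s/P_0$ is at least $1-w$ everywhere, and at least $w2^L$ on documents of the second topic. Each term of the first sum is thus at least
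$$w\ln(w2^L)+(1-w)\ln(1-w)\ge w\big(\tfrac12L\ln2-1\big).$$

For the second sum, let $\pi$ be the posterior of $s$ given $\sigma_{t-1}$, and let $u_\pi=\mathbb E_{s\sim\pi}u_s^L$. Given the state, $X_t$ has law $(1-w)P_0+wu_\pi$. By Gibbs' inequality and convexity, the conditional mean of the $t$th term is at most $w\,\mathrm{KL}(u_\pi\|P_0)$. Now $u_\pi\le2^LP_0$, and the set $\{u_\pi>2P_0\}$ has $u_\pi$-probability at most $\|u_\pi-P_0\|_1$. Hence
$$\mathrm{KL}(u_\pi\|P_0)\le\ln2+L\ln2\cdot\|u_\pi-P_0\|_1 .$$
Let $\pi_0$ be the uniform prior. Then $u_{\pi_0}$ and $P_0$ agree on documents whose indices $j$ are distinct, so $\|u_\pi-P_0\|_1\le\|\pi-\pi_0\|_1+L^2/D$.

By Lemma 8, the law of $(s,\sigma_{t-1})$ is within $1/20$ in $\ell_1$ of a product law with first factor $\pi_0$. It is therefore within $1/10$ of the product of its own marginals, which means $\mathbb E\|\pi-\pi_0\|_1\le1/10$. Each time step contributes at least
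$$w\Big(\big(\tfrac12-\tfrac1{10}-\tfrac{L^2}D\big)L\ln2-2\Big)\ge w$$
to (5), and the claim follows. ■

**Corollary 1.** *Let $S=\lfloor n^\alpha\rfloor$ for a fixed $0<\alpha\le1$. Whenever $KdL=n^{o(1)}$, the minimax expected regret with $S$ bits is at most $n^{\min\{1/2,\,1-\alpha\}+o(1)}$. This exponent is attained for $K=2$ and polylogarithmic $d$ and $L$.*

### 6.4 Technical Lemmas

Lemmas 1–6 concern the algorithm and assume $n\ge c^4$. Lemmas 7 and 8 concern the lower bound.

**Lemma 1.** *Let $(W,H)$ be the pair formed at some level. Suppose that each frame $F_k$ used to form it has dimension at most $KE$, $\|F_k\|_1\le4m$ and $\mathrm{err}_i(F_k)\le\eta$. Then $W$ has dimension at most $m$, $\|W\|_1\le Z$, $H$ is an envelope, and*
$$\mathrm{err}_i(W)+\Pr_{x\sim u_i}\big(H(x)<u_i(x)\big)\le10L^4\eta^2 .$$

*Proof.* The lift $W_l$ has at most $2L$ blocks. Its dimension is at most $\sqrt m$, and $\|W_l\|_1\le(2L)^2d(4m)^2=\sqrt Z$. For $W_*$ these bounds are squared.

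The function $G$ is submultiplicative by construction. Cutting a decomposition of $yz$ at the end of $y$ gives decompositions of $y$ and $z$ of the permitted form. So $H$ is submultiplicative as well. Its total mass is at most $(d+1)^2(1+8mh)^4\le Z$.

Let $\theta_k$ attain $\mathrm{err}_i(F_k)$, and put $f_k=\langle\theta_k,F_k\rangle=u_i^k+\xi_k$. The left side of (1) equals $\langle\theta,W_l\rangle$, where $2L\theta$ has blocks $\theta_{k-1}\otimes u_i\otimes\theta_{l-k}$ and $-\theta_k\otimes\theta_{l-k}$. Since $\|\theta\|\le1$, we get $\mathrm{err}_i(W_l)\le2L\eta^2$. A tensor product of frames with errors $\epsilon,\epsilon'\le1$ has error at most $\epsilon+\epsilon'+\epsilon\epsilon'$. Hence $\mathrm{err}_i(W_*)\le6L\eta^2$.

Now draw $x\sim u_i^l$. Call an interval of $k$ positions, $1\le k<l$, *bad* if its substring $y$ has $2\|F_k(y)\|<u_i(y)$. This forces $u_i(y)\le2|\xi_k(y)|$, so an interval is bad with probability at most $2\eta$. Disjoint intervals are independent. The probability that two disjoint intervals are bad is thus at most $2L^4\eta^2$.

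Otherwise the bad intervals intersect pairwise, so some position $k$ lies in all of them. By induction on length, $G(y)\ge u_i(y)$ for each substring $y$ of length less than $l$ that contains no bad interval. Therefore $H_l(x)\ge G(x_{<k})G(x_{>k})\ge u_i(x)$. At the top level we apply this to both halves, which doubles the failure probability. ■

**Lemma 2.** *Let $H$ be an envelope, and let $f:[d]^l\to\mathbb R$ satisfy $|f|\le BH$. With probability at least $1-2n^{-2}$, the estimate of $\sum_xf(x)$ has error at most $\sqrt{2B\|f\|_1/n}+B/n$.*

*Proof.* Let $\zeta$ be the unbiased estimate from one tree. Given that $x^1,\dots,x^{j-1}\in\mathcal T$, a string $x^j$ is in $\mathcal T$ with probability $H(x^j)/H(y)$. Here $y$ is the longest prefix that $x^j$ shares with an earlier string. There are at most $(j-1)(L+1)$ possible $y$, and each satisfies $\sum_z|f(yz)|/H(y)\le BZ$.

Put $a=(L+1)BZ$. Expanding the $p$th power and summing over $x^p,\dots,x^1$ in turn gives
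$$\mathbb E|\zeta|^p\le(p-1)!\,a^{p-1}\|f\|_1\qquad(p\ge2).$$
This is Bernstein's moment condition with variance $a\|f\|_1$ and scale $a$. By [Boucheron *et al.*, 2013, Theorem 2.10], an average of $N$ copies deviates by more than $\sqrt{2a\|f\|_1\lambda/N}+a\lambda/N$ with probability at most $2e^{-\lambda}$. Take $\lambda=2\ln n$. ■

**Lemma 3.** *Under the hypotheses of Lemma 1, on $\mathcal E$, Algorithm 1 stops within $c$ iterations. Its output satisfies $\|U\|_1\le4m$ and $\|U(x)\|\le2\sqrt n\,H(x)$. Moreover, with $\mu_i=\sum_xu_i(x)\phi(x)$,*
$$\|u_i-\langle\mu_i,U\rangle\|_1\le c\,(\eta^2+n^{-1/2}).$$

*Proof.* Let $T$ be the product of the matrices applied so far, and let $\Psi=\|V\|_1-\ln\det T$. Initially $\Psi\le Z+1$. The dummy strings and Hadamard's inequality give
$$\Psi\ge\sum_j\Big(\frac{\|Te_j\|}{m\sqrt n}-\ln\|Te_j\|\Big)\ge-m\ln(m\sqrt n).$$
So $\Psi$ can decrease by at most $\Psi_0$ in total.

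Deleting $x$ decreases $\Psi$ by at least $\sqrt n\,H(x)$. By concavity of the square root, line 4 changes $\Psi$ by at most $\frac12\big(s\,v^\top\Sigma v-\ln(1+s)\big)$. If $\|\hat\Sigma-\Sigma\|\le0.01$, this is less than $-0.0502$.

Suppose that all estimates so far had this accuracy. Then there have been at most $20\Psi_0$ updates, and $\|V\|_1=\Psi+\ln\det T\le6\Psi_0$. By Lemma 2 with $B=\sqrt n$, the next estimate has spectral error at most $5m\sqrt{\Psi_0}\,n^{-1/4}\le0.01$. By induction all estimates are accurate, and the algorithm stops within $c$ iterations.

At the end, the eigenvalues of $\Sigma$ and $\hat\Sigma$ lie in $[\frac12,2]$. Since $\|V\|_1=\operatorname{tr}\Sigma\le2m$, the bounds on $U$ follow. The deleted strings have total $H$-mass at most $\Psi_0/\sqrt n$.

Let $\theta$ attain $\mathrm{err}_i(W)$, let $\theta'=T^{-\top}\theta$, and let $\epsilon=10L^4\eta^2+(\Psi_0+1)/\sqrt n$. The function $\langle\theta',V\rangle$ equals $\langle\theta,W\rangle$ on surviving real strings. It vanishes on deleted strings and has mass at most $n^{-1/2}$ on dummy strings, where we set $u_i=0$. Lemma 1 gives
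$$\|u_i-\langle\theta',V\rangle\|_1\le\epsilon,\qquad\|u_i-\min\{u_i,H\}\|_1\le\epsilon .$$
We show that the error in the lemma is at most $57m^2\epsilon$, which suffices by the choice of $c$. This is trivial if $\epsilon>1$. Otherwise $\|\mu_i-\Sigma\theta'\|\le\epsilon$, and hence $\|\theta'\|\le4$.

Coordinate $j$ of $(\hat\Sigma-\Sigma)\theta'$ is the estimation error of the function $\phi_j\langle\theta',V\rangle$ on real strings. Write this function as $f_1+f_2$, where $f_1=\phi_j\min\{u_i,H\}$. Then
$$|f_1|\le H,\quad\|f_1\|_1\le1,\qquad|f_2|\le5\sqrt n\,H,\quad\|f_2\|_1\le2\epsilon .$$
We apply Lemma 2 to $f_1$ and $f_2$ in every iteration in which $\Sigma\succeq\frac12I$. This includes the last one. As $\epsilon\ge n^{-1/2}$, the two errors are at most $3\epsilon$ and $10\epsilon$. Thus $\|\mu_i-\hat\Sigma\theta'\|\le14m\epsilon$. Finally,
$$\langle\mu_i,U\rangle-\langle\theta',V\rangle=\langle\mu_i-\hat\Sigma\theta',U\rangle,$$
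and the right side has $\ell_1$ norm at most $56m^2\epsilon$. ■

Since $\|F_l\|_1\le\|U_l\|_1\le4m$, the size hypotheses of Lemma 1 hold at every level of the first $E$ epochs, by induction on the level.

We record two consequences. Let $O$ have orthonormal columns. Choosing the coefficient vector $O^\top\mu_{i,l}$ gives
$$\mathrm{err}_i(O^\top U_l)\le b_{i,l}+c\,\|(I-OO^\top)\mu_{i,l}\|.\tag{6}$$
Next, Lemma 2 with $B=2\sqrt n$ bounds each entry of $\hat Q_l-Q_l$ by $6\sqrt m\,n^{-1/4}$, so $\|\hat Q_l-Q_l\|\le cn^{-1/4}$. If $\theta$ attains $\mathrm{err}_i(A_l)$, then $\|\mu_{i,l}-Q_l\theta\|\le\mathrm{err}_i(A_l)$. Therefore
$$\delta_{i,l}\le\mathrm{err}_i(A_l)+cn^{-1/4}.\tag{7}$$

The next lemma shows that errors do not accumulate across levels.

**Lemma 4.** *Let $\mathcal E$ hold, let $l\in\{1,\dots,h,*\}$, and let $\delta\ge n^{-1/4}$. If $\delta_{i,k}\le\delta$ at all levels $k$ below $l$, then $b_{i,l}\le82c^5\delta^2$.*

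*Proof.* Suppose first that $\delta\le1/(9c^2)$. Induction on $k$, using (6) and Lemma 3, gives
$$\mathrm{err}_i(F_k)\le c(9c^2\delta^2+\delta^2)+c\delta\le3c\delta$$
at all levels below $l$. If instead $\delta>1/(9c^2)$, then $\mathrm{err}_i(F_k)\le1\le9c^2\delta$. In both cases Lemma 3 applies with $\eta=9c^2\delta$. ■

**Lemma 5.** *On $\mathcal E$, fewer than $E$ epochs are completed, and for all $t$,*
$$\|\hat M_t-M_t\|_1\le\Xi:=E\,(4m\Delta+164Kc^5\tau).$$

*Proof.* We show that every completed epoch halves one of the numbers $\mathrm{err}_i(A_l)$. Suppose that level $l_0$ ends the epoch. By (2), $\sum_iN_i\delta_{i,l_0}^2\ge\tau-\Delta\ge\tau/2$. Choose $i$ with $N_i\delta_{i,l_0}^2\ge\tau/(2K)$, and put $\delta=10c\sqrt{\Delta/N_i}$. The definitions of $\Delta$ and $\tau$ give
$$10cn^{-1/4}\le\delta\le\frac{\delta_{i,l_0}}{820c^5}\le\frac1{820c^5}.$$
Let $l$ be the lowest level with $\delta_{i,l}>\delta$. By (7), before the update we have $\mathrm{err}_i(A_l)\ge0.9\,\delta\ge n^{-1/4}$. By Lemma 4, $b_{i,l}\le\delta/10$.

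By (2) and Weyl's inequality, the $(K+1)$st eigenvalue of $C_l$ is at most $\Delta$. Every unit vector $v$ orthogonal to $O_l$ therefore has
$$N_i\langle\mu_{i,l},v\rangle^2\le v^\top C_lv+\Delta\le2\Delta .$$
By (6), after the update $\mathrm{err}_i(A_l)\le\delta/10+c\sqrt{2\Delta/N_i}<\delta/4$. So this error has been halved.

The $Kh$ archive errors start at one and never increase. Each can be halved from a value of at least $n^{-1/4}$ at most $1+\frac14\log_2n$ times. This proves the first claim.

At any time in an epoch, $\|\Pi_lC_l\Pi_l\|_F\le\tau+1$ for all $l$. By (2), $N_i\delta_{i,l}^2\le2\tau$ for all $i$ and $l$. For $N_i\ge1$, Lemma 4 with $\delta=\sqrt{2\tau/N_i}$ gives $N_ib_{i,*}\le164c^5\tau$. Using (2) again,
$$\Big\|\langle z,U_*\rangle-\sum_iN_iu_i^L\Big\|_1\le4m\Delta+164Kc^5\tau .$$
Summing over the epochs proves the second claim. ■

**Lemma 6.** *On $\mathcal E$, Algorithm 2 can be run with* poly *bits of memory and $n\cdot$*poly *total time, and $q_t(x)$ can be evaluated in* poly *time.*

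*Proof.* An epoch is described by poly many matrices of dimension at most $m$. To evaluate its functions on a string, process the $O(L^2)$ substrings in order of length. For each one, form the lift and the envelope from the values on shorter substrings, and replay the stored steps of Algorithm 1. Functions of different epochs never call each other, because the archive enters only through the stored matrix $B_l$. So an evaluation takes poly time, and so does one pass of line 3.

The run makes poly many estimates, each from $n\cdot$poly trees. Trees are traversed depth first and then discarded. Lemma 2 with $f=H$ shows that their average number of nodes at each depth is at most $3Z$.

It remains to bound the precision. Round all stored matrices, including the factors in line 4 of Algorithm 1, to dyadic rationals with error at most $n^{-10}$. Use the same accuracy for accumulated terms and branching probabilities. A frame value is then a polynomial of degree poly in the stored entries, and is an exact rational with poly bits. Deletion tests are exact comparisons of squares. A rounded update still decreases $\Psi$ by $1/20$. Elsewhere, rounding adds $O(n^{-2})$ to the errors and to the failure probability, which the constants absorb. Rounding errors do not compound, since each lemma is applied to the exactly represented output of the earlier steps. ■

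We turn to the setting of Theorem 3. For a document $x=((j_k,b_k))_{k\le L}$,
$$\frac{u_s^L(x)}{P_0(x)}=\sum_{I\subseteq[L]}\ \prod_{k\in I}b_ks_{j_k}=r_s(x)+g_s(x),$$
where $r_s$ collects the terms with $|I|\le k_0$ and $g_s$ collects the rest. The terms are orthonormal under $P_0$. Since the left side is nonnegative and $|r_s|\le\beta$, we have
$$g_s\ge-\beta,\qquad|g_s|\le2^L,\qquad\mathbb E_{P_0}g_s=0,\qquad\mathbb E_{P_0}(r_s-1)^2\le\beta .$$
Let $J=\lceil\ln n\rceil$ and $\kappa=(n2^L)^J\le e^{2L^2}$. The symbol $\mathbb E_s$ averages over a uniform secret.

**Lemma 7.** *If $F:\{\pm1\}^D\to\mathbb R$ has $\mathbb E_s|F|\le1$ and $|F|\le\kappa$, then $\mathbb E_{x\sim P_0}|\mathbb E_sF(s)g_s(x)|\le n^{-2}$.*

*Proof.* Let $s,s'$ be independent and uniform, and let $y=\langle s,s'\rangle/D$. The second moment of $\mathbb E_sF(s)g_s(x)$ is
$$\mathbb E_{s,s'}\Big[F(s)F(s')\sum_{j>k_0}\binom Ljy^j\Big].$$
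If $|y|\le D^{-1/4}$, the inner sum has absolute value at most $\sum_{j>k_0}D^{-j/8}\le n^{-5}$. The other pairs have probability at most $2e^{-\sqrt D/2}$. They contribute at most $\kappa^22^{L+1}e^{-L^4/2}\le n^{-5}$. The Cauchy–Schwarz inequality finishes the proof. ■

**Lemma 8.** *Fix a deterministic learner with $S$ bits, and let $\nu_t$ be the law of $\sigma_t$ when all documents are drawn from $P_0$. If $s\sim\pi_0$ and the documents are drawn from $P_s$, then for every $t\le n$ the law of $(s,\sigma_t)$ is within $1/20$ of $\pi_0\otimes\nu_t$ in $\ell_1$.*

*Proof.* The low-order part $r_s$ is hidden by the sample size, and the high-order part $g_s$ is hidden by the memory bound.

*Step 1: removing the low-order part.* Let $\tilde P_s=(1+wg_s)P_0$. Since $w\beta\le\frac12$, this is a distribution and $\tilde P_s\ge P_0/2$. Also $P_s-\tilde P_s=w(r_s-1)P_0$, so $\chi^2(P_s\|\tilde P_s)\le2w^2\beta$. By Pinsker's inequality, the laws of the two streams are within $2w\sqrt{\beta n}\le1/150$ in $\ell_1$. It remains to analyze documents drawn from $\tilde P_s$.

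Let $\mathbb E_0$ denote expectation over a stream from $P_0$. Let $\Theta_t(s,v)$ be the probability of $\sigma_t=v$ under $\tilde P_s$, divided by $\nu_t(v)$. Then $\Theta_0=1$ and $\Theta_t=\mathcal K_t\Theta_{t-1}$, where
$$(\mathcal K_tF)(s,v)=\mathbb E_0\big[F(s,\sigma_{t-1})(1+wg_s(X_t))\mid\sigma_t=v\big].$$
Define $\|F\|_{(t)}=\mathbb E_s\mathbb E_0|F(s,\sigma_t)|$. Since $1+wg_s$ is nonnegative with mean one, $\|\mathcal K_tF\|_{(t)}\le\|F\|_{(t-1)}$. We must bound $\|\Theta_t-1\|_{(t)}$.

*Step 2: a truncated expansion in powers of $w$.* Let $\rho=1/40$. Call a state $v$ *common* at time $t$ if $\nu_t(v)\ge2^{-S}n^{-2}$. Set $\Phi^0_t=1$ for all $t$, and $\Phi_0^j=0$ for $1\le j\le J$. Define recursively
$$\Gamma_t^j(s)=\Phi^j_{t-1}(s,\sigma_{t-1})\,g_s(X_t),\qquad\chi_t^j=\mathbf 1\big\{\mathbb E_s|\Gamma^j_t(s)|\le3\beta\rho^j\big\},$$
and, for $j\ge1$,
$$\tilde\Phi_t^j(s,v)=\mathbb E_0\big[\Phi_{t-1}^j(s,\sigma_{t-1})+w\chi_t^{j-1}\Gamma_t^{j-1}(s)\mid\sigma_t=v\big].$$
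Let $\Phi_t^j=\tilde\Phi_t^j$ on common states, and $\Phi_t^j=0$ on the others.

Under $\mathbb E_0$, the state $\sigma_t$ is independent of $X_1,\dots,X_{t-1}$ given $\sigma_{t-1}$. So the recursion unrolls to
$$\Phi_t^j(s,v)=w\,\mathbb E_0\Big[\sum_{k\le t}\iota_{k,t}\,\chi_k^{j-1}\Gamma_k^{j-1}(s)\ \Big|\ \sigma_t=v\Big],\tag{8}$$
where $\iota_{k,t}$ indicates that $\sigma_k,\dots,\sigma_t$ are all common. In particular, $|\Phi_t^j|\le(nw2^L)^j\le\kappa\rho^j$.

*Step 3: the terms decay.* We prove by induction on $j$ that
$$\mathbb E_s|\Phi_t^j(s,v)|\le\rho^j\quad\text{for all }t\text{ and }v.\tag{9}$$
This is clear for $j=0$. Let $j\ge1$. Fix $t$ and a common state $v$, and define
$$f(s)=\operatorname{sign}\Phi_t^j(s,v),\qquad\zeta_k=\frac{\chi_k^{j-1}\,|\mathbb E_sf(s)\Gamma_k^{j-1}(s)|}{3\beta\rho^{j-1}}\in[0,1].$$
By the induction hypothesis, Lemma 7 applies to $f\,\Phi^{j-1}_{k-1}(\cdot,\sigma_{k-1})/\rho^{j-1}$. So $\mathbb E_0[\zeta_k\mid X_{<k}]\le n^{-2}/3$. As $e^y\le1+2y$ on $[0,1]$, we obtain $\mathbb E_0\exp(\sum_{k\le t}\zeta_k)\le e^{1/n}$. Jensen's inequality gives
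$$\mathbb E_0\Big[\sum_{k\le t}\zeta_k\ \Big|\ \sigma_t=v\Big]\le\ln\frac{e^{1/n}}{\nu_t(v)}\le S+2\ln n .$$
Multiply (8) by $f(s)$ and average over $s$. This yields
$$\mathbb E_s|\Phi_t^j(s,v)|\le3w\beta(S+2\ln n)\rho^{j-1}\le\rho^{j-1}/50,$$
which proves (9).

*Step 4: the truncations lose little.* Let $\Phi_t=\sum_{j=0}^J\Phi_t^j$. Then
$$\mathcal K_t\Phi_{t-1}-\Phi_t=\sum_{j=1}^J(\tilde\Phi_t^j-\Phi_t^j)+w\sum_{j=0}^{J-1}\mathbb E_0[(1-\chi_t^j)\Gamma_t^j\mid\sigma_t]+w\,\mathbb E_0[\Gamma_t^J\mid\sigma_t].$$
We show that each of the three terms has norm at most $n^{-2}$.

For the first term, $\mathbb E_s|\tilde\Phi_t^j(s,v)|\le\rho^j+3w\beta\rho^{j-1}\le2\rho^j$. The states that are not common have total probability at most $n^{-2}$.

For the second term, let $a=\mathbb E_s[\,|\Phi^j_{t-1}(s,\sigma_{t-1})|\,g_s(X_t)]$. Since $|g_s|\le g_s+2\beta$, we have $\mathbb E_s|\Gamma_t^j|\le a+2\beta\rho^j$. If $\chi_t^j=0$, then $a>\beta\rho^j$, and so $\mathbb E_s|\Gamma_t^j|\le3a$. Lemma 7 gives $\mathbb E_0|a|\le\rho^jn^{-2}$. The norm of the term is thus at most $3wn^{-2}\sum_j\rho^j\le n^{-2}$.

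For the third term, $\mathbb E_{P_0}|g_s|\le2\beta$. Its norm is at most $2w\beta\rho^J\le n^{-2}$.

Since each $\mathcal K_t$ is a contraction, $\|\Theta_t-\Phi_t\|_{(t)}\le3/n$. By (9), $\|\Phi_t-1\|_{(t)}\le1/39$. Together with Step 1, the distance is at most $\frac1{150}+\frac1{39}+\frac3n\le\frac1{20}$. ■

### 6.5 Discussion

SpectralLadder specifies $p_t$ through the unnormalized function $q_t$, and it never needs the normalizer. On $\mathcal E$, the explicit function $q_t/(t+\Xi)$ has total mass at most one. The proof of Theorem 1 gives it the same regret bound.

Theorem 3 applies to online EM in finite precision, to reservoir sampling, and to any other method with a bounded state. It also holds for any larger comparator class, such as hidden Markov models, since enlarging the class only increases regret.

Some growth of $d$ or $L$ with $n$ is necessary in Theorem 3. A table of all $d^L$ document counts achieves regret $O(d^L\log n)$ with $O(d^L\log n)$ bits.

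Our results have two limitations. The algorithm predicts documents but does not output topics, which need not be identifiable under our assumptions. Also, the polynomials in Theorem 1 have high degree. The theorem settles the dependence on $n$, but it is not a practical replacement for online EM.

## 7 Conclusions

A spectral learner whose state is polylogarithmic in the length of the stream can compete with the globally optimal single topic model, for arbitrary topics in adversarial order. Its regret grows as $\sqrt n$. No learner with fewer than $\sqrt n$ bits has a better exponent, and with more memory the optimal regret is about $n/S$. It remains open whether the $\sqrt n$ rate can be attained with the $\tilde O(Kd)$ memory of online EM.
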